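# Learning with unknown continuous invariances: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a regression function is invariant under a known group, the sample size needed to fit it in a feature space of dimension $B$ drops to the dimension $D$ of the invariant features. We ask how much of this gain an efficient algorithm can keep when the group is unknown. We consider any measure-preserving action of a compact Lie group of dimension $N$, and any target that is invariant under an unknown closed connected subgroup. We show that a sample size of order $D+\tilde O(N^{3/2}\sqrt B)$ suffices. This bound involves no spectral gap of the target and no condition number of the subgroup. The algorithm runs a Metropolis walk on the ambient group. Its running time is polynomial in the size of the problem and in the diameter of the subgroup.

For degree-$k$ polynomials in $d$ dimensions the bound is $D+\tilde O(d^{k/2+3})$, where the second term is within a factor $\tilde O(d^3)$ of known computational lower bounds. For Sobolev functions on a manifold, the method attains the known-group minimax rate whenever the orbits have less than half the dimension of the manifold. Finally, we prove that learning a penalty on infinitesimal generators can require $d^{2k/3}$ samples on problems where the walk needs $d^{k/2+O(1)}$.

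## 1 Introduction

Suppose we want to predict a label $y$ from a band-limited periodic signal $x\in\mathbb R^d$, using independent examples $(x_i,y_i)$. Suppose also that shifting the signal in time does not alter the regression function $f_*(x)=\mathbb E[y\mid x]$. Fitting the degree-$k$ part of a general function takes about $d^k$ examples. An estimator with the shifts built in takes about $d^{k-1}$ [MMM21].

Now let the signals be recorded in an unknown orthonormal basis. The target is as symmetric as before, but we can no longer build the symmetry into the estimator. We could fit $f_*$ first and read off its symmetries afterwards, but by then the $d^k$ examples have been spent. This paper asks whether an efficient algorithm can find and use a continuous symmetry *before* it has enough data to fit the function without it.

We work in a general setting. Let $K$ be a known compact connected Lie group of dimension $N\ge1$. It acts on the covariate space, not necessarily linearly, and preserves the law of $x$. Let $V\subset L^2$ be a $K$-stable feature space of dimension $B$. For a closed subgroup $G\subseteq K$, write $V^G$ for the invariant features, $P_G$ for the orthogonal projection onto them, and $D=\dim V^G$. The target is invariant under some $G$ that we are not told.

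We fix a bi-invariant Riemannian metric on $K$, scaled so that $K$ has diameter at most one.

**Definition 1** (Diameter of a subgroup). For a closed connected subgroup $G\subseteq K$, $\operatorname{diam}(G)$ is the smallest $R$ such that every element of $G$ is joined to the identity by a path in $G$ of length at most $R$.

The diameter will affect the running time, but not the sample size. It is at most $d^2$ for every connected semisimple subgroup of $SO(d)$. For a circle it is at most the largest frequency. Our results are as follows.

**A square-root law.** With $\tilde O(N^{3/2}\sqrt B)$ samples, we can compute a subspace of dimension at most $D$ that nearly contains the projection of the target onto $V$ (Theorem 1). Regression in this subspace has estimation error $(D+\tilde O(N^{3/2}\sqrt B))/n$ (Theorem 2).

**High-dimensional polynomials.** For $K=SO(d)$ and degree $k$, the known-group sample complexity is attained, up to logarithms, whenever $D\ge d^{k/2+3}$ (Corollary 1). In the opening example, the whole factor $d$ is recovered for $k\ge8$.

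**Nonparametric rates.** On a $p$-dimensional manifold with $q$-dimensional orbits, one estimator adapts to the unknown group and the unknown smoothness. Its rate has effective dimension $\max(p-q,p/2)$, and its running time is $O(n^C)$ for a universal $C$ (Theorem 3).

| Sample size | General feature space | Degree $k$ in dimension $d$ |
|---|---|---|
| Invariance ignored | $B$ | $d^k$ |
| Group known | $D$ | $D$ |
| Group unknown (this paper) | $D+N^{3/2}\sqrt B$ | $D+d^{k/2+3}$ |

*Table 1: Samples sufficient for constant accuracy, up to constants and logarithmic factors.*

The results have three limitations. First, only the identity component of the symmetry group is exploited. Second, the running time is a polynomial of large degree, and it grows with $\operatorname{diam}(G)$, so tori with exponentially large frequencies are not handled efficiently. Third, we do not know the optimal power of $N$. In particular, our bound improves on $d^k$ only for $k\ge7$.

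The analysis rests on the following idea. The amount by which a given $g\in K$ moves the target is a quadratic functional, so about $\sqrt B$ samples suffice to estimate it. As a function of $g$, it is constant on each coset $gG$. A Metropolis walk with this potential may need exponential time to mix over $K$, but it spreads along the cosets quickly. Its endpoints need not lie near $G$. They nevertheless almost fix the target, and together they move every feature orthogonal to $V^G$. These two properties are all that regression requires.

### 1.1 Related literature

**Known invariances.** The statistical gain from a known group was computed in high dimension in [MMM21], and in nonparametric settings in [BVB21, TJ23]. We use these results as benchmarks. From [MMM21] we also use the observation that the group preserves each polynomial degree, and the count of invariants in Example 1.

**Unknown invariances.** The closest guarantees are those of [STJJ26] and [CA24]. The first gives a polynomial-time algorithm for an unknown subgroup of bounded index in a known *finite* group. The second obtains adaptive nonparametric rates in fixed dimension by searching over candidate subgroups. For continuous groups, practical methods learn a distribution of augmentations [BFIW20], or estimate generators from Lie derivatives [MSSS22, OZKB23]. These works do not bound the sample complexity in high dimension. For online SGD, [WPDK26] proves a polynomial separation between learners with and without access to a cyclic symmetry. Outside special families such as multi-index models, we know of no earlier efficient method that improves on $B$ without a conditioning assumption on the subgroup or the target.

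**Markov chains that do not mix.** Entropy dissipation forces a reversible chain to become locally stationary long before it mixes. We take this principle from [BCE+22, LMR+24], and the one-step inequality behind it from [Mic97]. That a sampler in dimension $N$ tolerates relative errors of order $1/N$ in its potential is familiar from approximately convex problems [AK91, BLNR15]. No convexity is available here. Our last step, which replaces an average by logarithmically many random elements, is the Alon–Roichman argument [AR94]. It is applied to known symmetries in [TW25].

## 2 Examples

In Examples 1–3, $K=SO(d)$, the covariates are standard Gaussian or uniform on the sphere, and $V$ consists of the polynomials of degree at most $k$. Thus $N\le d^2$, and $B\asymp d^k$ for fixed $k$. Each group may be conjugated by an unknown rotation. The diameter bounds are proved in Appendix A.1.

**Example 1** (Band-limited signals). Time shifts rotate the $j$-th pair of Fourier coefficients at frequency $j$. This circle group has $\operatorname{diam}(G)\le d$ and $D\asymp d^{k-1}$ [MMM21, Appendix D].

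**Example 2** (Point clouds). Let $d=d_1d_2$, and let $SO(d_2)$ rotate $d_1$ points of $\mathbb R^{d_2}$ simultaneously. For $d_2>k\ge2$, the invariants in $V$ are polynomials in the pairwise inner products. Hence $D=O_k(d_1^k)$, and $\operatorname{diam}(G)\le d^2$.

**Example 3** (Signals with a sparse spectrum). Let time shifts rotate $d/2$ complex coordinates $\xi_j$ at independent frequencies, uniform in $\{1,\dots,\lceil d^\alpha\rceil\}$. A monomial $\xi^a\bar\xi^{b}$ with $a\neq b$ is invariant with probability at most $d^{-\alpha}$. Therefore $\mathbb ED=O_k(d^{k-\alpha}+d^{k/2})$, and $\operatorname{diam}(G)\le\lceil d^\alpha\rceil$. Our method gains the factor $d^\alpha$, up to logarithms, for every $\alpha\le k/2-3$.

**Example 4** (Manifolds). Let $K$ act by isometries on a compact Riemannian manifold, with $x$ uniform. The Laplace eigenfunctions below any cutoff span a $K$-stable feature space.

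## 3 Learning the invariance

It is convenient to phrase the problem as mean estimation. Let $\rho:K\to O(V)$ be an orthogonal representation of dimension $B$, and let $z_1,z_2,\ldots\in V$ be i.i.d. with mean $\theta$.

**Assumption 1.**

- (a) $\mathbb E\langle z_1,v\rangle^2\le\|v\|^2$ for all $v\in V$.
- (b) $\|\rho(g)-\rho(h)\|_{\rm op}\le L\operatorname{dist}(g,h)$ for all $g,h\in K$, where $L\ge1$.

Part (a) implies $\|\theta\|\le1$ and $\mathbb E\|z_1\|^2\le B$. The constant $L$ enters the sample size only through its logarithm.

The algorithm receives $2n$ samples with $n\ge2$, an accuracy $\varepsilon$, and a bound $R\ge1$. Set
$$\Gamma=nBNL,\qquad m=\lceil12N\log\Gamma\rceil,\qquad \tau=(n\sqrt B/m)^{1/2},$$
$$s=\Gamma^{-5},\qquad J=\lceil2NR/s\rceil,\qquad T=10^5mJ^2,\qquad r=\lceil1500\log\Gamma\rceil .$$
We write $\mathsf B(g,s)$ for a metric ball in $K$ and $e$ for the identity. Uniform always refers to Haar measure.

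1. **Potential.** Let $u=\frac1n\sum_{i\le n}z_i\mathbf 1\{\|z_i\|\le\tau\}$. From the other $n$ samples, form $m$ disjoint blocks of size $\lfloor n/m\rfloor$, with means $\bar z_1,\dots,\bar z_m$. Define
$$\hat U(g)=\operatorname*{median}_{j\le m}\,\langle u,\bar z_j-\rho(g)\bar z_j\rangle,\qquad W(g)=\frac{2m}{\varepsilon}\min\{\hat U(g),\varepsilon\}.$$
2. **Walk.** Start from a uniform point of $\mathsf B(e,s)$ and make $t$ steps, with $t$ uniform in $\{0,\dots,T-1\}$. A step from $g$ does nothing with probability $1/2$. Otherwise it proposes a uniform $h\in\mathsf B(g,s)$ and moves there with probability $\min\{1,e^{W(g)-W(h)}\}$. Let $g_1,\dots,g_r$ be the endpoints of $r$ independent runs.
3. **Projection.** Form $\hat S=\frac1{2r}\sum_{j\le r}\big(\rho(g_j)+\rho(g_j)^{\mathsf T}\big)$. Return the projection $\hat P$ onto the eigenvectors of $\hat S$ with eigenvalue at least $1/2$.

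This takes $\operatorname{poly}(n,B,N,L,R)$ operations in real arithmetic. We count an evaluation of $\rho$, a draw from a ball, and an eigendecomposition as basic operations. Appendix A.2 implements the first two for $SO(d)$.

**Theorem 1** (Learning the invariance). *There is a universal constant $C_0$ with the following property. Let Assumption 1 hold, and let $G\subseteq K$ be a closed connected subgroup with $\operatorname{diam}(G)\le R$. Suppose that*
$$C_0\,\frac{m^{3/2}\sqrt B+m^3}{n}\le\varepsilon\le1,\qquad \|\theta-P_G\theta\|^2\le\frac{\varepsilon}{C_0m^2}.\tag{1}$$
*Then, with probability at least $1-1/(nB)$:*

- *(a) $\|\rho(g_j)\theta-\theta\|^2\le4\varepsilon$ for every $j\le r$;*
- *(b) $\langle v,\hat Sv\rangle\le0.4\,\|v\|^2$ for every $v\perp V^G$;*
- *(c) $\operatorname{rank}\hat P\le D$ and $\|\theta-\hat P\theta\|^2\le4\varepsilon$.*

**Remark 3.1.** The subgroup need not be identifiable. The target may have other approximate symmetries, which need not commute with $G$ or form a group. The second condition in (1) also permits a small violation of the invariance itself.

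## 4 Regression with an unknown invariance

Let $\Phi(x)\in\mathbb R^B$ list an orthonormal basis of $V$, and put $z=y\,\Phi(x)$. Then $\theta$ is the coefficient vector of the projection $P_Vf_*$. Assumption 1(a) becomes
$$\mathbb E[y^2v(x)^2]\le\|v\|_{L^2}^2\qquad\text{for all }v\in V.\tag{2}$$
It holds, for instance, if $\mathbb E[y^2\mid x]\le1$.

We use $3n$ examples. If $B\le m^3$, take $\hat P=I$. Otherwise set $\varepsilon=2C_0m^{3/2}\sqrt B/n$. Take $\hat P=0$ if $\varepsilon>1$, and compute $\hat P$ from the first $2n$ examples as in Section 3 if $\varepsilon\le1$. With $\bar z$ the mean of $z$ over the last $n$ examples, return
$$\hat f(x)=\langle\hat P\bar z,\Phi(x)\rangle .$$

**Theorem 2** (Test error). *Assume (2) and Assumption 1(b). If $f_*$ is invariant under a closed connected $G\subseteq K$ with $\operatorname{diam}(G)\le R$, then, for a universal $C$,*
$$\mathbb E\|\hat f-f_*\|_{L^2}^2\le\|f_*-P_Vf_*\|_{L^2}^2+\frac{D+C\,(N\log\Gamma)^{3/2}\sqrt B}{n}.$$

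Write $P_{>k}$ for the projection orthogonal to the polynomials of degree at most $k$.

**Corollary 1** (High-dimensional polynomials). *Fix $k$. Let $x$ be standard Gaussian in $\mathbb R^d$ or uniform on the sphere, and let $\mathbb Ey^4\le1$. There is an estimator, computable in time $\operatorname{poly}(n,d^k,R)$, such that*
$$\mathbb E\|\hat f-f_*\|_{L^2}^2\le\|P_{>k}f_*\|_{L^2}^2+C_k\,\frac{D+d^{k/2+3}\log^{3/2}(nd)}{n}$$
*whenever $f_*$ is invariant under a closed connected $G\subseteq SO(d)$ with $\operatorname{diam}(G)\le R$.*

We turn to Example 4. Let $\mathcal M$ be a fixed compact connected Riemannian manifold of dimension $p$, without boundary, on which $K$ acts smoothly by isometries. We count evaluations of Laplace eigenfunctions as basic operations.

**Theorem 3** (Sobolev rates). *Let $x$ be uniform on $\mathcal M$, let $|y|\le1$, and let $f_*\in H^\beta(\mathcal M)$ for some $\beta>0$. Suppose $f_*$ is invariant under a closed subgroup $G\subseteq K$ whose largest orbits have dimension $q$. There is an estimator that does not depend on $(G,q,\beta)$ and satisfies, as $n\to\infty$,*
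$$\mathbb E\|\hat f-f_*\|_{L^2}^2=\begin{cases}O\big(n^{-2\beta/(2\beta+p-q)}\big)&\text{if }q<p/2,\\[2pt] O\big(n^{-4\beta/(4\beta+p)}\log^{3/2}n\big)&\text{if }q\ge p/2.\end{cases}$$
*It runs in time $O(n^C)$, with a universal exponent $C$.*

The first rate is the minimax rate for known $G$ [TJ23]. For comparison, a grid on $K$ with polynomially small spacing has $n^{\Omega(N)}$ points.

**Remark 4.1.** Theorem 1 also applies to density estimation. If the data have density at most $M$ with respect to a $K$-invariant probability measure, take $z=\Phi(x)/\sqrt M$.

## 5 Comparison with alternative approaches

### 5.1 Infinitesimal generators

A natural alternative works in the Lie algebra. For a skew-symmetric matrix $A$, let $\partial_Av(x)=\langle Ax,\nabla v(x)\rangle$. Call an operator on $V$ of the form $\mathcal L=\sum_i\partial_{A_i}^{\mathsf T}\partial_{A_i}$ a *tangent penalty*, after [SVLD91].

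Suppose we keep the eigenvectors of $\mathcal L$ with eigenvalue at most one. The squared bias is then at most $\langle f_*,\mathcal Lf_*\rangle$, and the variance is governed by the number of eigenvectors kept. One would therefore like to learn a penalty for which both quantities are small. This can require many more samples than Theorem 1.

**Proposition 1.** *Fix an even $k\ge4$. Let $x\sim\mathsf N(0,I_d)$, let the label noise be $\mathsf N(0,1)$, and let $V$ be the polynomials of degree at most $k$. For all large even $d$, there exist a circle group $G\subset SO(d)$ with*
$$\operatorname{diam}(G)\le d^{k+1},\qquad D\le C_k\,d^{k/2}\log^kd,$$
*and a function $f\in V^G$ with $\|f\|_{L^2}\le1$, for which the following holds. Suppose that, for every rotated copy $f_*$ of $f$, a procedure given $n$ examples returns with probability at least $3/4$ a tangent penalty such that*
$$\langle f_*,\mathcal Lf_*\rangle\le d^{-9}\quad\text{and}\quad\mathcal L\text{ has at most }n\text{ eigenvalues in }[0,1].\tag{3}$$
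*Then $n\ge c_k\,d^{2k/3}$.*

On the same problem, Theorem 1 shows that the finite-difference penalty $2(I-\hat S)$ satisfies (3) with $n=\tilde O(d^{k/2+12})$, in time $d^{O(k)}$. (Condition (2) holds after rescaling $y$, as in Corollary 1.) The two exponents separate once $k>72$. The reason is that a generator has to be accurate enough to follow the whole circle, while the walk corrects its position at every step.

### 5.2 Unrestricted computation

A Gaussian single-index model is invariant under a copy of $SO(d-1)$, for which $D=O_k(1)$. If its generative exponent is $k$, some bounded function of the label has a nonzero degree-$k$ component. An estimate of that component reveals the hidden direction.

Statistical-query and low-degree algorithms need $d^{k/2}$ samples for such models, up to logarithmic factors, although a number linear in $d$ suffices with unrestricted computation [DPLB24]. This is evidence that the factor $\sqrt B\asymp d^{k/2}$ in Theorem 2 is necessary for efficient algorithms.

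## References

[AK91] D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. STOC, 1991.

[AR94] N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.

[BCE+22] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.

[BFIW20] G. Benton, M. Finzi, P. Izmailov, A. G. Wilson. Learning invariances in neural networks from training data. NeurIPS, 2020.

[BH78] J. Brüning, E. Heintze. Representations of compact Lie groups and elliptic operators. *Inventiones Mathematicae*, 1978.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[BLNR15] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT, 2015.

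[BVB21] A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under geometric stability. NeurIPS, 2021.

[CA24] L. Christie, J. Aston. Symmetry: a general structure in nonparametric regression. arXiv:2404.12943.

[DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[LMR+24] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. FOCS, 2024.

[Mic97] L. Miclo. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*, 1997.

[MMM21] S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. COLT, 2021. arXiv:2102.13219.

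[MSSS22] A. Moskalev, A. Sepliarskaia, I. Sosnovik, A. Smeulders. LieGG: studying learned Lie group generators. NeurIPS, 2022.

[OZKB23] S. Otto, N. Zolman, J. N. Kutz, S. Brunton. A unified framework to enforce, discover, and promote symmetry in machine learning. arXiv:2311.00212.

[STJJ26] A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031.

[SVLD91] P. Simard, B. Victorri, Y. LeCun, J. Denker. Tangent Prop: a formalism for specifying selected invariances in an adaptive network. NIPS, 1991.

[TJ23] B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. NeurIPS, 2023.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[TW25] B. Tahmasebi, M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. arXiv:2512.11855.

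[WPDK26] J. Waber, V. Piccolo, Y. Dandi, F. Krzakala. Symmetry-aware feature learning: a polynomial separation for multi-index models. arXiv:2610.08420.

## A Details for the rotation group

We give a skew-symmetric matrix $A$ the length $\|A\|_F/(\pi\sqrt d)$, which is at most $\|A\|_{\rm op}/\pi$. Every rotation equals $e^A$ for some $A$ with $\|A\|_{\rm op}\le\pi$. Hence $SO(d)$ has diameter at most one.

### A.1 Diameter bounds

If $e^{2\pi H}=I$, every element of the circle $\{e^{tH}\}$ is reached with $|t|\le\pi$. The circle therefore has diameter at most $\|H\|_{\rm op}$.

Let $G$ be connected and semisimple. Each element is conjugate in $G$ to an element of a fixed maximal torus, and conjugation preserves lengths. That torus is a product of at most $d/2$ coroot circles. Each of them is the image of the diagonal circle of $SU(2)$ under a $d$-dimensional representation, so its frequencies are at most $d-1$. This gives $\operatorname{diam}(G)\le d^2$.

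A general compact connected $G$ is the product of its semisimple part and its connected center $Z$. Hence $\operatorname{diam}(G)\le d^2+\operatorname{diam}(Z)$.

### A.2 Implementation

On polynomials of degree at most $k$, the operator $\partial_A$ is skew-adjoint. Its eigenvalues are sums of at most $k$ eigenvalues of $A$. Thus $\|\partial_A\|_{\rm op}\le k\|A\|_{\rm op}$, and we may take $L=k\pi\sqrt d$. The matrix $\rho(g)$ is obtained by a linear change of variables in $\operatorname{poly}(d^k)$ operations.

To sample from $\mathsf B(e,s)$, draw $A$ uniformly from the ball of radius $s$ in the Lie algebra. Accept $e^A$ with probability equal to the Jacobian of the exponential map, $\prod_\lambda\frac{\sin(\lambda/2)}{\lambda/2}$, where $i\lambda$ ranges over the eigenvalues of $\operatorname{ad}A$. At our radius the exponential map is injective, and the acceptance probability is at least $1-d\|A\|_F^2/24\ge1/2$.

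## B Proof of the main theorems

Theorem 1 follows from two propositions. Appendix C compares the empirical potential with an exactly invariant one, and Appendix D analyzes the walk. Standard facts (F1)–(F4) are collected in Appendix F.

### B.1 Notations

We write $C$ for universal constants that do not depend on $C_0$, and $dg$ for the Haar probability measure on $K$. Put $\bar\theta=P_G\theta$, $\theta_\perp=\theta-\bar\theta$ and $\zeta=\|\theta_\perp\|$. Define
$$\Delta(g)=\|\bar\theta-\rho(g)\bar\theta\|,\qquad U(g)=\langle u,\bar\theta-\rho(g)\bar\theta\rangle,\qquad W_0(g)=\frac{2m}\varepsilon\min\{U(g),\varepsilon\}.$$
Whatever the value of $u$, these three functions are unchanged under $g\mapsto gb$ for $b\in G$. We call such functions, and measures with the same property, *right-invariant*.

Condition (1) gives $\Gamma\ge n\ge C_0m^3$, so $\Gamma$ may be assumed large. We also have $\|u\|\le\tau$ and $L\tau\le\Gamma$.

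### B.2 Proof of Theorem 1

We condition on data for which the conclusion of Proposition 2 holds.

**Step 1. The two potentials are close.** If $\Delta(g)^2\ge3\varepsilon$, then (4) shows that $U(g)$ and $\hat U(g)$ both exceed $\varepsilon$. In this case $W(g)=W_0(g)=2m$. If $\Delta(g)^2<3\varepsilon$, then (4) gives
$$|W(g)-W_0(g)|\le\frac{2m}{\varepsilon}\cdot\frac{4\varepsilon}{1000m}\le0.01.$$
Also by (4), $\hat U\ge-\varepsilon/500$, so $W\ge-m$.

Finally, $W_0(e)=0$, and $W_0$ has Lipschitz constant at most $(2m/\varepsilon)L\tau\le\Gamma^2$. It therefore varies by at most $\Gamma^{-3}\le0.01$ over distance $s$. All hypotheses of Proposition 3 hold. Let $\mu$ and $\bar\mu$ be the measures it provides.

**Step 2. The endpoints nearly fix the target.** The density of $\mu$ is at most $e^{m-W}$, and $W=2m$ on $\{\Delta^2\ge3\varepsilon\}$. This set thus has $\mu$-measure at most $e^{-m}$. Except with probability $re^{-m}\le\Gamma^{-3}$, every endpoint satisfies
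$$\|\rho(g_j)\theta-\theta\|\le\sqrt{3\varepsilon}+2\zeta\le2\sqrt\varepsilon .$$
This proves (a).

**Step 3. The endpoints move the other features.** Let $v\perp V^G$. Since $\bar\mu$ is right-invariant and $P_G$ is the average of $\rho$ over $G$,
$$\int\rho(g)v\,\bar\mu(dg)=\int\rho(g)P_Gv\,\bar\mu(dg)=0.$$
Hence $\langle v,(\mathbb E\hat S)v\rangle=\int\langle v,\rho(g)v\rangle\,\mu(dg)\le0.1\|v\|^2$.

By (F3), the largest eigenvalue of $\hat S-\mathbb E\hat S$ exceeds $0.3$ with probability at most $Be^{-0.09r/32}\le\Gamma^{-3}$. This proves (b).

**Step 4. Conclusion.** By (b), the range of $\hat P$ meets $(V^G)^\perp$ only at zero. So $\operatorname{rank}\hat P\le D$. Since $\hat S\preceq I$, we have $I-\hat P\preceq2(I-\hat S)$. Therefore
$$\|\theta-\hat P\theta\|^2\le2\langle\theta,(I-\hat S)\theta\rangle=\frac1r\sum_{j\le r}\|\rho(g_j)\theta-\theta\|^2\le4\varepsilon.$$
The total failure probability is at most $4\Gamma^{-3}\le1/(nB)$. ∎

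### B.3 Proofs of Theorem 2 and Corollary 1

Since $V$ is $K$-stable, $P_V$ commutes with the action, and so $\theta\in V^G$. The last $n$ examples are independent of $\hat P$, and $\operatorname{Cov}(z)\preceq I$. Hence
$$\mathbb E\big[\|\hat P\bar z-\theta\|^2\,\big|\,\hat P\big]\le\|\theta-\hat P\theta\|^2+\frac{\operatorname{rank}\hat P}{n}.$$
We bound the right side in each of the three cases.

- If $B\le m^3$, it equals $B/n\le m^{3/2}\sqrt B/n$.
- If $B>m^3$ and $\varepsilon>1$, it equals $\|\theta\|^2\le\varepsilon$.
- Otherwise (1) holds. The right side is at most $4\varepsilon+D/n$ on the event of Theorem 1, and it is always at most $2B$. Its expectation is at most $4\varepsilon+(D+2)/n$.

Theorem 2 follows, because $\hat f-P_Vf_*$ is orthogonal to $f_*-P_Vf_*$.

For Corollary 1, hypercontractivity of the Gaussian and spherical measures gives $\|v\|_{L^4}^2\le3^k\|v\|_{L^2}^2$ for $v\in V$. By Cauchy–Schwarz, the labels $3^{-k/2}y$ satisfy (2). Apply Theorem 2 to these labels, with $N\le d^2$, $B\le(d+1)^k$ and $L=k\pi\sqrt d$, and rescale the estimate. ∎

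### B.4 Proof of Theorem 3

Replace $G$ by its identity component, which leaves $q$ unchanged. Take $R=n$. Then $\operatorname{diam}(G)\le R$ for large $n$.

For $\omega\ge1$, let $V_\omega$ be spanned by the Laplace eigenfunctions with eigenvalue at most $\omega^2$. Weyl's law gives $B=O(\omega^p)$, and its equivariant version [BH78] gives $D=O(\omega^{p-q})$. Since $\|\nabla v\|_{L^2}\le\omega\|v\|_{L^2}$ on $V_\omega$, we can take $L=O(\omega)$. For $\omega\le n^{2/p}$, Theorem 2 then gives an estimator with risk
$$O\Big(\omega^{-2\beta}+\frac{\omega^{p-q}+\omega^{p/2}\log^{3/2}n}{n}\Big).$$
The choice $\omega\asymp n^{1/(2\beta+\max(p-q,\,p/2))}$ lies in this range and yields the stated rates.

To make the procedure adaptive, compute the estimator for every power of two $\omega\le n^{2/p}$ and clip it to $[-1,1]$. Then select the one with the smallest squared error on $n$ further examples. By [GKKW02, Theorem 7.1], this selection among $M$ bounded estimators has risk at most twice the best risk plus $C(1+\log M)/n$. Here $M=O(\log n)$, so the extra term is negligible.

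In every run, $B$ and $L$ are $O(n^2)$. This gives the bound on the running time. ∎

## C Concentration of the potential

**Proposition 2.** *Let Assumption 1 and (1) hold, with $C_0$ large enough. With probability at least $1-2\Gamma^{-3}$, for all $g\in K$,*
$$\Big|U(g)-\frac{\Delta(g)^2}2\Big|\le\frac{\Delta(g)^2+\varepsilon}{1000},\qquad|\hat U(g)-U(g)|\le\frac{\Delta(g)^2+\varepsilon}{1000\,m}.\tag{4}$$

*Proof.* Put $a=\sqrt B/\tau=m\tau/n=(m\sqrt B/n)^{1/2}$ and $\kappa=C_0^{-1/2}$. Condition (1) gives
$$a\le\kappa\sqrt\varepsilon,\qquad\max\Big\{\zeta,\sqrt{\frac mn}\Big\}\le\frac{\kappa\sqrt\varepsilon}m,\qquad\frac1n\le\frac{\sqrt{mB}}n\le\frac{\kappa^2\varepsilon}m.\tag{5}$$

**Step 1. The first sample.** For a unit vector $v$, Cauchy–Schwarz and Markov's inequality give
$$\big|\mathbb E[\langle z_1,v\rangle\mathbf 1\{\|z_1\|>\tau\}]\big|\le\mathbb P(\|z_1\|>\tau)^{1/2}\le\sqrt B/\tau.$$
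Thus $\|\mathbb Eu-\theta\|\le a$.

The centered summands of $u$ have norm at most $2\tau$ and covariance at most $I$. Moreover $\sqrt{m/n}\le a$. By (F2), for each fixed $v$,
$$|\langle u-\theta,v\rangle|\le Ca\|v\|\tag{6}$$
with probability at least $1-2e^{-m}$. Also by (F2), with probability at least $1-e^{-m}$,
$$\|u-\theta\|\le C\big(\sqrt{B/n}+a\big).\tag{7}$$

**Step 2. The second sample.** Condition on $u$ and fix $g$. Put $v=u-\rho(g)^{\mathsf T}u$, so that $\hat U(g)$ is the median of the numbers $\langle v,\bar z_j\rangle$. Each of them has variance at most $2m\|v\|^2/n$. It therefore differs from $\langle v,\theta\rangle$ by more than $8\|v\|\sqrt{m/n}$ with probability at most $1/32$.

For the median to differ by that much, at least half of the blocks must do so. This has probability at most $2^m32^{-m/2}\le e^{-m}$. Outside this event,
$$|\hat U(g)-\langle u,\theta-\rho(g)\theta\rangle|\le8\sqrt{\frac mn}\,\big(\Delta(g)+2\zeta+2\|u-\theta\|\big).\tag{8}$$

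**Step 3. A net.** By (F1), $K$ has an $s$-net of size at most $(2/s)^N\le\Gamma^{6N}$. We require (7). At each net point we also require (8), and (6) for the two vectors $\bar\theta-\rho(g)\bar\theta$ and $\theta_\perp-\rho(g)\theta_\perp$. The probability that any of these fails is at most $6\Gamma^{6N}e^{-m}\le\Gamma^{-3}$.

Fix a net point $g$ and write $\Delta=\Delta(g)$. Since $\langle\bar\theta,\bar\theta-\rho(g)\bar\theta\rangle=\Delta^2/2$, inequality (6) gives
$$|U(g)-\Delta^2/2|\le(Ca+\zeta)\Delta\le C\kappa(\Delta^2+\varepsilon).$$
Next, $\langle\theta,\theta_\perp-\rho(g)\theta_\perp\rangle=\langle\theta-\rho(g)^{\mathsf T}\theta,\theta_\perp\rangle$. Using (6) again,
$$|\langle u,\theta-\rho(g)\theta\rangle-U(g)|=|\langle u,\theta_\perp-\rho(g)\theta_\perp\rangle|\le Ca\zeta+(\Delta+2\zeta)\zeta .$$
Combining this with (7), (8) and (5), we obtain
$$|\hat U(g)-U(g)|\le\frac{C\kappa}{m}\big(\sqrt\varepsilon\,\Delta+\varepsilon\big)\le\frac{C\kappa}{m}(\Delta^2+\varepsilon).$$

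**Step 4. Extension to $K$.** By Markov's inequality, $\max_j\|\bar z_j\|\le\Gamma^2$ except with probability $mB\Gamma^{-4}\le\Gamma^{-3}$. On this event $\hat U$, $U$ and $\Delta^2$ are all $\Gamma^3$-Lipschitz. Moving to the nearest net point changes each of them by at most $\Gamma^{-2}\le\kappa^2\varepsilon/m$. Both bounds of Step 3 therefore hold on all of $K$, with a larger $C$. Choose $C_0$ so that $C\kappa\le1/1000$. ∎

## D Invariance of the walk

**Proposition 3.** *Let $G$ be closed and connected, with $\operatorname{diam}(G)\le R$. Let $W$ and $W_0$ be bounded measurable functions on $K$ such that:*

- *$W_0$ is right-invariant and $W_0(e)=0$;*
- *$W_0$ varies by at most $0.01$ over distance $s$;*
- *$|W-W_0|\le0.01$ and $W\ge-m$.*

*Then the law $\mu$ of an endpoint of the walk has density at most $e^{m-W}$ with respect to $dg$. Moreover, there is a right-invariant finite measure $\bar\mu$ with $|\mu-\bar\mu|(K)\le0.1$.*

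*Proof.* Let $\mathsf Q(g,\cdot)$ be the uniform distribution on $\mathsf B(g,s)$, and let $\mathsf M$ be the transition kernel of the walk. Put $\nu=e^{-W}dg$ and $\nu_0=e^{-W_0}dg$. Then $\mathsf M$ is reversible with respect to $\nu$, and $\nu_0$ is right-invariant.

**Step 1. The density bound.** Let $\varphi_t$ be the density of the walk at time $t$ with respect to $\nu$. On the initial ball $W\le0.02$, so (F1) gives $\varphi_0\le e^{0.02}s^{-N}\le e^m$. By reversibility $\varphi_{t+1}=\mathsf M\varphi_t$. Hence $\varphi_t\le e^m$ for all $t$, which proves the first claim.

**Step 2. Entropy dissipation.** Let $H_t=\int\varphi_t\log\varphi_t\,d\nu$ and $\psi_t=\sqrt{\varphi_t}$. Step 1 gives $H_t\le m$. Jensen's inequality gives $H_t\ge-\log\nu(K)\ge-m$. By the invariance of $\nu$ under $\mathsf M$, and by (F4),
$$H_t-H_{t+1}=\int\big[\mathsf M(\varphi_t\log\varphi_t)-\mathsf M\varphi_t\log\mathsf M\varphi_t\big]\,d\nu\ \ge\int\operatorname{Var}_{\mathsf M(g,\cdot)}(\psi_t)\,\nu(dg).$$
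Since $\mathsf M(g,\{g\})\ge1/2$, the variance is at least $\frac12\int(\psi_t(g)-\psi_t(h))^2\,\mathsf M(g,dh)$. Furthermore,
$$\nu(dg)\,\mathsf M(g,dh)\ge\tfrac12\min\{e^{-W(g)},e^{-W(h)}\}\,dg\,\mathsf Q(g,dh)\ge\tfrac12e^{-0.02}\,\nu_0(dg)\,\mathsf Q(g,dh).$$
It follows that $H_t-H_{t+1}\ge\mathcal E_t/5$, where
$$\mathcal E_t=\iint(\psi_t(g)-\psi_t(h))^2\,\mathsf Q(g,dh)\,\nu_0(dg).$$
Summing over $t$ gives
$$\frac1T\sum_{t<T}\mathcal E_t\le\frac{10m}T.\tag{9}$$

**Step 3. Short moves along $G$.** Let $b\in G$ satisfy $\operatorname{dist}(b,e)\le s/(2N)$. The ball $\mathsf B(g,s-s/(2N))$ is contained in both $\mathsf B(g,s)$ and $\mathsf B(gb,s)$. By (F1), it has at least half the volume of either. Averaging over $h$ in this smaller ball gives
$$(\psi_t(g)-\psi_t(gb))^2\le4\int(\psi_t(g)-\psi_t(h))^2\,\mathsf Q(g,dh)+4\int(\psi_t(gb)-\psi_t(h))^2\,\mathsf Q(gb,dh).$$
Integrate against $\nu_0$ and use its right-invariance. The result is
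$$\|\psi_t-\psi_t(\cdot\,b)\|_{L^2(\nu_0)}^2\le8\mathcal E_t.$$

**Step 4. Arbitrary moves along $G$.** By Definition 1, every $b\in G$ is a product of $J$ elements of the kind treated in Step 3. Right translations by $G$ are isometries of $L^2(\nu_0)$. The triangle inequality therefore gives
$$\|\psi_t-\psi_t(\cdot\,b)\|_{L^2(\nu_0)}\le J\sqrt{8\mathcal E_t}.$$
This step uses the exactly invariant measure $\nu_0$, so the error $W-W_0$ is not multiplied by $J$.

Since $\|\psi_t\|^2_{L^2(\nu_0)}\le e^{0.01}$, Cauchy–Schwarz yields
$$\|\varphi_t-\varphi_t(\cdot\,b)\|_{L^1(\nu_0)}\le6J\sqrt{\mathcal E_t}.$$
The function $\bar\varphi_t(g)=\int_G\varphi_t(gb)\,db$ is right-invariant, and $\|\varphi_t-\bar\varphi_t\|_{L^1(\nu_0)}$ obeys the same bound.

Now $\mu=\frac1T\sum_{t<T}\varphi_t\,\nu$. Define $\bar\mu=\frac1T\sum_{t<T}\bar\varphi_t\,\nu_0$. Replacing $\nu$ by $\nu_0$ in $\mu$ changes it by at most $e^{0.01}-1$ in total variation norm. By (9) and the choice $T=10^5mJ^2$,
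$$|\mu-\bar\mu|(K)\le e^{0.01}-1+6J\sqrt{10m/T}\le0.1 .\qquad∎$$

## E Proof of Proposition 1

Put $d=2p$ and $\xi_j=(x_{2j-1}+ix_{2j})/\sqrt2$. A block-diagonal generator that rotates each $\xi_j$ at frequency $\omega_j$ acts on the monomial $\xi^a\bar\xi^b$ with eigenvalue $i\langle a-b,\omega\rangle$.

**Step 1. The group.** Let $\ell=\lceil k\log_2d\rceil$. Set $\omega_1=1$ and
$$\omega_j=\omega_{j-1}+\sigma_j\,\omega_{\iota(j)},\qquad 2\le j\le p.$$
For $j\le\ell$, take $\sigma_j=1$ and $\iota(j)=j-1$, so that $\omega_j=2^{j-1}$. For $j>\ell$, let $\iota(j)\in\{1,\dots,\ell\}$ be congruent to $j$ modulo $\ell$, and let the $\sigma_j$ be independent uniform signs. Let $G$ be the circle with these frequencies. Then $\operatorname{diam}(G)\le p2^\ell\le d^{k+1}$.

Call a factor of a monomial *isolated* if its index $j$ exceeds $2\ell$ and no other factor has an index within distance $\ell$ of $j$. In a monomial with no isolated factor, the indices above $2\ell$ lie in clusters of at least two factors. So there are at most $C_kd^{k/2}\ell^k$ such monomials of degree at most $k$.

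Now take a monomial with an isolated factor at index $j$. With $\omega_0=0$, summation by parts gives
$$\langle a-b,\omega\rangle=\sum_i w_i\,(\omega_i-\omega_{i-1}),\qquad w_i=\sum_{i'\ge i}(a_{i'}-b_{i'}).$$
The sequence $w_i$ is constant on each of the windows $(j-\ell,j]$ and $(j,j+\ell]$, and the two constants differ by one. So it is nonzero on at least one window, which then lies inside $(\ell,p]$. The $2^\ell$ sign patterns on that window give distinct values of the sum. The monomial is thus invariant with probability at most $2^{-\ell}\le d^{-k}$.

It follows that $\mathbb ED\le C_kd^{k/2}\log^kd$. We fix signs for which $D$ obeys this bound. Let $A_*$ be the generator of $G$, scaled to have operator norm one.

**Step 2. The target determines the generator.** Let $f=f_2+f_3$, where
$$f_2=d^{-2}\sum_jj\,(|\xi_j|^2-1),\qquad f_3=d^{-2}\sum_{j\ge2}\operatorname{Re}\big(\bar\xi_j\,\xi_{j-1}\,\xi_{\iota(j)}^{\sigma_j}\big),$$
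and $\xi^{-1}$ stands for $\bar\xi$. This function is invariant, with $\|f\|_{L^2}\le1$ and $\|f_3\|_{L^2}\le d^{-3/2}$. We claim that every skew-symmetric $A$ satisfies
$$\operatorname{dist}_F(A,\mathbb RA_*)\le Cd^4\,\|\partial_Af\|_{L^2}.\tag{10}$$

Write $\eta=\|\partial_Af\|_{L^2}$. Decompose $A=A_0+A_1$, where $A_0$ is the block-diagonal part, with frequencies $\lambda_1,\dots,\lambda_p$. Since $\partial_A$ preserves Hermite degree, both $\partial_Af_2$ and $\partial_Af_3$ have norm at most $\eta$.

With $\Lambda=\operatorname{diag}(I_2,2I_2,\dots,pI_2)$,
$$\|\partial_Af_2\|_{L^2}=d^{-2}\|[\Lambda,A]\|_F/\sqrt2\ge d^{-2}\|A_1\|_F/\sqrt2 .$$
Hence $\|A_1\|_F\le Cd^2\eta$. Consequently
$$\|\partial_{A_0}f_3\|_{L^2}\le\eta+3\|A_1\|_F\|f_3\|_{L^2}\le C\sqrt d\,\eta.$$
The terms of $\partial_{A_0}f_3$ are orthogonal. The $j$-th term has norm at least $d^{-2}|e_j|/\sqrt2$, where $e_j=\lambda_j-\lambda_{j-1}-\sigma_j\lambda_{\iota(j)}$. Thus $\bar e:=\max_j|e_j|\le Cd^{5/2}\eta$.

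Subtracting a multiple of $A_*$ leaves the $e_j$ unchanged, so we may assume $\lambda_\ell=0$. The recursion $\lambda_{j-1}=(\lambda_j-e_j)/2$ gives $|\lambda_j|\le\bar e$ for $j\le\ell$. The remaining relations then give $|\lambda_j|\le2p\bar e$ for all $j$. This proves (10).

The argument is unchanged if arbitrary invariant terms of Hermite degrees $4,\dots,k$ are added to $f$.

**Step 3. A successful penalty has a small coefficient on $A_*$.** Let $t=1/(2k\sqrt n)$. Let $O$ rotate, by the angle $t$, the coordinate $\xi_1$ toward a coordinate of largest absolute frequency. Put $f'=\rho(O)f$ and $A_*'=OA_*O^{\mathsf T}$. The off-diagonal blocks of $A_*'$ have Frobenius norm at least $t/4$. Since $\|A_*\|_F=\|A_*'\|_F$,
$$\operatorname{dist}_F(A_*,\mathbb RA_*')=\operatorname{dist}_F(A_*',\mathbb RA_*)\ge t/4.$$

On the other hand, $\|f-f'\|_{L^2}\le kt$. By Pinsker's inequality, the laws of the data under $f$ and $f'$ are at total variation distance at most $1/4$. So, with positive probability under $f$, the returned penalty $\mathcal L=\sum_i\partial_{A_i}^{\mathsf T}\partial_{A_i}$ satisfies (3) for both targets.

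Fix such an $\mathcal L$. By (10), we can write
$$A_i=c_iA_*+E_i=c_i'A_*'+E_i',\qquad\sum_i\big(\|E_i\|_F^2+\|E_i'\|_F^2\big)\le C/d.$$
Then $|c_i|\,t/4\le\|E_i\|_F+\|E_i'\|_F$, so $\sum_ic_i^2\le C_kn/d$. Therefore
$$\mathcal L\preceq\frac{C_k}d\big(n\,\partial_{A_*}^{\mathsf T}\partial_{A_*}+I\big).\tag{11}$$

**Step 4. Counting small eigenvalues.** Let $\tilde\omega=\omega/\|\omega\|_\infty$. There are at least $c_kd^{k/2}$ multi-indices $a$ with $|a|=k/2$. For each of them, $\langle a,\tilde\omega\rangle$ lies in $[-k/2,k/2]$. Divide this interval into bins of length $n^{-1/2}$. By Cauchy–Schwarz, at least $c_kd^k/\sqrt n$ ordered pairs $(a,b)$ fall in a common bin.

On the span of the corresponding monomials $\xi^a\bar\xi^b$, the right side of (11) is at most $2C_k/d\le1$. By the min-max principle, $\mathcal L$ has at least $c_kd^k/\sqrt n$ eigenvalues in $[0,1]$. By (3) this number is at most $n$, so $n\ge c_kd^{2k/3}$. ∎

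## F Technical background

**(F1) Volumes of balls.** A bi-invariant metric has nonnegative curvature. By the Bishop–Gromov theorem, $\operatorname{vol}\mathsf B(g,t)/t^N$ is nonincreasing in $t$. Since $\mathsf B(g,1)=K$, it follows that $\operatorname{vol}\mathsf B(g,t)\ge t^N$ for $t\le1$. A maximal $s$-separated set is therefore an $s$-net of size at most $(2/s)^N$. Shrinking a radius by the factor $1-1/(2N)$ retains at least half of the volume.

**(F2) Bernstein and Talagrand inequalities** [BLM13, Chapters 2 and 12]. Let $X_1,\dots,X_n$ be i.i.d. centered vectors in $\mathbb R^B$, with $\|X_i\|\le b$ and $\operatorname{Cov}(X_i)\preceq I$. Let $\bar X$ be their mean. For a fixed unit vector $v$, with probability at least $1-2e^{-t}$,
$$|\langle\bar X,v\rangle|\le C\big(\sqrt{t/n}+bt/n\big).$$
With probability at least $1-e^{-t}$,
$$\|\bar X\|\le C\big(\sqrt{B/n}+\sqrt{t/n}+bt/n\big).$$

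**(F3) Matrix Hoeffding inequality** [Tro12, Theorem 1.3]. If $X_1,\dots,X_r$ are independent centered symmetric $B\times B$ matrices with $\|X_j\|_{\rm op}\le2$, then
$$\mathbb P\Big(\lambda_{\max}\Big(\frac1r\sum_jX_j\Big)\ge t\Big)\le Be^{-rt^2/32}.$$

**(F4) Entropy dominates variance.** For $\varphi\ge0$ on a probability space,
$$\mathbb E[\varphi\log\varphi]-\mathbb E\varphi\log\mathbb E\varphi\ge\operatorname{Var}(\sqrt\varphi).$$
By homogeneity, it suffices to treat $\mathbb E\varphi=1$. Jensen's inequality under the tilted measure then gives $\mathbb E[\varphi\log\varphi]\ge-2\log\mathbb E\sqrt\varphi\ge1-(\mathbb E\sqrt\varphi)^2$.
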